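\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathcal{B}}

\begin{document}
\title{A Short Convergence Analysis of the Data-Driven Regularized\\
Stochastic Gradient Descent for Nonlinear Ill-Posed Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou proved that stochastic gradient descent with a learned damping term is a regularization method for nonlinear ill-posed systems, and derived convergence rates for it. We give short, self-contained proofs of both theorems. The regularizing property follows from one two-sided inequality that holds along every sample path. The rates follow from one induction in a time-dependent norm, in which the influence of step $j$ on iterate $k$ is bounded by a power of $\frac1j+\frac1{k-j}$. No bias-variance decomposition or coupled system of recursions is needed. The same argument covers constant step sizes and removes an $\epsilon$-loss from the stopping index.
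\end{abstract}

\section{Introduction}

Let $X$ and $Y$ be real Hilbert spaces. We consider the ill-posed system
\begin{equation}\label{eqn:sys}
F_i(x)=y_i^\dag,\qquad i=1,\dots,n,
\end{equation}
with nonlinear operators $F_i:\mathcal D(F_i)\subset X\to Y$. Tuples are normalized by $n^{-1/2}$, so that $F=n^{-1/2}(F_1,\dots,F_n)$ maps into $Y^n$, and likewise for the data. The measured data are $y^\delta=y^\dag+\xi$ with $\|\xi\|\le\delta$. Given a learned model $G=n^{-1/2}(G_1,\dots,G_n)$ and an initial guess $x_1^\delta=x_1$, the data-driven regularized stochastic gradient descent (SGD) of Zhou \cite{Z} reads
\begin{equation}\label{eqn:sgd}
x_{k+1}^\delta=x_k^\delta-\eta_k\Big(F_{i_k}'(x_k^\delta)^*\big(F_{i_k}(x_k^\delta)-y_{i_k}^\delta\big)
+\lambda_k^\delta G_{i_k}'(x_k^\delta)^*\big(G_{i_k}(x_k^\delta)-y_{i_k}^\delta\big)\Big).
\end{equation}
The indices $i_k$ are independent and uniform on $\{1,\dots,n\}$, and the parameters $\eta_k>0$ and $\lambda_k^\delta\ge0$ are deterministic. The method randomizes the data-driven Landweber iteration of \cite{ABOS}.

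The main results of \cite{Z} are the regularizing property of \eqref{eqn:sgd} and convergence rates under a H\"older source condition. Their proofs extend those of Jin, Zhou and Zou \cite{JZZ} for the standard SGD, which build on the work of Hanke, Neubauer and Scherzer \cite{HNS}. For the rates, the error is split into bias and variance, each part receives its own recursion, and two coupled inequalities are closed by means of seven summation estimates \cite[Section 4 and Proposition A.1]{Z}.

Sharper rates are known for methods without a learned term. For linear problems see \cite{JZZsat,JPS}. For nonlinear problems, Q.~Jin \cite{QJ} recently obtained order-optimal rates for a stochastic mirror descent that skips equations with small residual, under tangential cone, range invariance and variational source conditions. His argument uses the fact that the error is nonincreasing along every path. This fails for \eqref{eqn:sgd}, where the learned term can move the iterate away even from an exact solution.

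In this work we reprove both theorems of \cite{Z}. Three changes shorten the proof of the rates.
\begin{itemize}
\item We center the stochastic gradient at its conditional mean, and never form the mean of the iterate. The whole learned term is treated as a forcing term. No cross terms then appear.
\item We measure the error and the linearized residual in a single time-dependent norm, so there is only one quantity to propagate.
\item In this norm the weight of step $j$ at time $k$ is bounded by a power of $\frac{k}{j(k-j)}=\frac1j+\frac1{k-j}$. The summation estimates reduce to the convergence of $\sum_l l^{-s}$ for $s>1$.
\end{itemize}
For the regularizing property, we make the usual one-step estimate two-sided and allow any comparison point in it. Three choices of that point then give the theorem.

Several ingredients are borrowed. The induction on a variation of constants formula linearized at the solution comes from \cite{HNS}. So does the choice of an index of minimal residual, which goes back to \cite{MR}. Orthogonality of the sampling noise and norms of Tikhonov type are standard tools for linear SGD; see, e.g., \cite{LR,JL,JPS}. The data noise is handled by the classical Landweber filter bound \cite{EHN}. Taking an iterate as the comparison point is familiar from stochastic convex optimization \cite{SZ}. Pathwise arguments for related methods appear in \cite{GJ,RSW}, and, as in \cite{RSW}, we bound a sampled residual by the full one when the comparison point depends on later indices. No result of these works is used without proof.

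We write $x_k$ for the iterates with exact data, $x^\dag$ for a solution of \eqref{eqn:sys} closest to $x_1$, and $e_k^\delta=x_k^\delta-x^\dag$. Further, $\mathcal F_k$ is the $\sigma$-algebra generated by $i_1,\dots,i_{k-1}$, and $\|Z\|_2=\E[\|Z\|^2]^{1/2}$. Section \ref{sec:main} states the theorems and compares them with \cite{Z}. Sections \ref{sec:conv} and \ref{sec:rate} prove them, and Section \ref{sec:conc} concludes. The appendix bounds the region visited by the iterates.

\section{Main results and discussions}\label{sec:main}

Put $K_H=H'(x^\dag)$ for $H\in\{F,G\}$, and abbreviate $K=K_F$ and $B=K^*K$. Let $\Ball\subset\bigcap_i\mathcal D(F_i)$ be the closed ball with center $x^\dag$ and radius $\rho>0$. As in \cite{Z}, the radius is assumed large enough for $\Ball$ to contain the iterates under consideration. Lemma \ref{lem:ball} shows that the radii specified in \cite{Z} have this property.

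\begin{assumption}\label{ass:op}
For $i=1,\dots,n$, $H\in\{F,G\}$ and $x,z\in\Ball$:
\begin{itemize}
\item[\rm(i)] $H_i$ is continuously Fr\'echet differentiable on $\Ball$, and $\|H_i'(x)\|\le L_H$.
\item[\rm(ii)] $\|F_i(z)-F_i(x)-F_i'(x)(z-x)\|\le\eta_F\|F_i(z)-F_i(x)\|$, where $\eta_F\in[0,1)$.
\item[\rm(iii)] $\|G(x^\dag)-y^\dag\|\le C_{\max}$.
\item[\rm(iv)] $H_i'(x)=R_{H,x}^iH_i'(x^\dag)$ with bounded operators $R^i_{H,x}$. We set $R_{H,x}=\mathrm{diag}(R_{H,x}^i)$.
\item[\rm(v)] $K_G=RK$ for an operator $R$ with $\|R\|\le c_R$.
\end{itemize}
\end{assumption}

\begin{assumption}[Source condition]\label{ass:source}
$x^\dag-x_1=B^\nu w$ for some $\nu\in(0,\frac12)$ and $w\in X$.
\end{assumption}

Assumption \ref{ass:op} is a part of \cite[Assumption 2.1]{Z}. In particular, (v) does not ask that $K_F$ and $K_G$ be compact or have common singular vectors. Each theorem has its own parameter rule.

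\begin{assumption}\label{ass:par}
One of the following holds.
\begin{itemize}
\item[\rm(i)] $L_F^2\eta_k<1-\eta_F$ and $\lim_{\delta\to0}\lambda_k^\delta=\lambda_k^0$ for all $k$, while $\sum_k\eta_k=\infty$ and $\sum_k\eta_k\lambda_k^0<\infty$.
\item[\rm(ii)] $\eta_k=\eta_0k^{-\alpha}$ and $\lambda_k^\delta\le\lambda_0k^{-\gamma/2-\kappa}$, where
\[
\alpha\in[0,1),\qquad 0<\beta\le2\nu(1-\alpha),\qquad\gamma=1-\alpha+\beta,\qquad\kappa>0.
\]
\end{itemize}
\end{assumption}

The first result is the regularizing property \cite[Theorem 2.1]{Z}.

\begin{theorem}[Convergence for noisy data]\label{thm:conv}
Suppose that Assumptions \ref{ass:op}{\rm(i)--(iii)} and \ref{ass:par}{\rm(i)} hold. Let $k(\delta)\to\infty$ and $\delta^2\sum_{k\le k(\delta)}\eta_k\to0$ as $\delta\to0$, and let $\eta_k\lambda_k^\delta$ be summable uniformly in $\delta$, in the sense that
\begin{equation}\label{eqn:unif}
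\lim_{m\to\infty}\ \limsup_{\delta\to0}\sum_{m\le k<k(\delta)}\eta_k\lambda_k^\delta=0.
\end{equation}
Then there is a random solution $x^*\in\Ball$ of \eqref{eqn:sys} such that $x_{k(\delta)}^\delta\to x^*$ almost surely and
\[
\lim_{\delta\to0}\E[\|x_{k(\delta)}^\delta-x^*\|^2]=0.
\]
If $\mathcal N(K)\subset\mathcal N(F'(x))\cap\mathcal N(G'(x))$ for all $x\in\Ball$, then $x^*=x^\dag$.
\end{theorem}

\begin{remark}
Two points that are implicit in \cite{Z} are explicit here. First, $x^*$ is the limit of the iterates for exact data, so it may depend on the path. Second, the hypothesis is printed in \cite{Z} as $\sum_k\eta_k\lambda_k^\delta<\infty$, but the proof there makes the tail of this series small uniformly in $\delta$. This is \eqref{eqn:unif}, and the statement is false without it. Indeed, take $n=1$, $X=Y=\mathbb R$, $F(x)=x$, $G(x)=x+1$, $x_1=y^\dag=y^\delta=0$, $\eta_k=\frac12$ and $k(\delta)=\lceil1/\delta\rceil+1$. Let $\lambda_k^\delta=2^{-k}$, except that $\lambda^\delta_{k(\delta)-1}=1$ for $\delta>0$. Every series converges and the other hypotheses hold, yet $x^\delta_{k(\delta)}=-\frac12$ for all $\delta>0$.
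\end{remark}

For the rates we need two of the inequalities in \cite[Assumption 2.4]{Z}.

\begin{assumption}[Stochastic range invariance condition]\label{ass:stoch}
There is a $\theta\in(0,1]$ such that, for $H\in\{F,G\}$, each iterate $x_k^\delta$ and $z_t=x^\dag+te_k^\delta$ with $t\in[0,1]$,
\begin{align*}
\|(R_{H,z_t}-I)K_He_k^\delta\|_2&\le c_H\|e_k^\delta\|_2^\theta\,\|K_He_k^\delta\|_2,\\
\|(R_{H,x_k^\delta}^*-I)(H(x_k^\delta)-y^\delta)\|_2&\le c_H\|e_k^\delta\|_2^\theta\,\|H(x_k^\delta)-y^\delta\|_2.
\end{align*}
\end{assumption}

\begin{theorem}[Convergence rates]\label{thm:rate}
Suppose that Assumptions \ref{ass:op}, \ref{ass:source}, \ref{ass:par}{\rm(ii)} and \ref{ass:stoch} hold, with $\|B\|\le1$ and $C_{\max}\lambda_0\le\|w\|$. Put
\[
M=4\eta_0^{-\frac12-\nu}\|w\|\qquad\text{and}\qquad\sigma=\sqrt n\,\eta_0^{\frac12-\nu}+M^\theta+\lambda_0 .
\]
There is a $\sigma_0>0$, depending only on $\alpha,\beta,\kappa,\nu,\theta,c_F,c_G,c_R$, such that if $\sigma\le\sigma_0$, then
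\begin{equation}\label{eqn:rate}
k^\beta\,\E[\|e_k^\delta\|^2]+k^\gamma\,\E[\|F'(x^\dag)e_k^\delta\|^2]\le M^2
\qquad\text{for all $k\ge1$ with }\ \delta k^{\gamma/2}\le\|w\|.
\end{equation}
\end{theorem}

This contains \cite[Theorem 2.2]{Z}, with the constant $c^*=16\eta_0^{-1-2\nu}$. To see this, take $\alpha\in(0,1)$ and
\[
\beta=\min(2\nu(1-\alpha),\alpha),\qquad\text{so that}\qquad\gamma=\min((1+2\nu)(1-\alpha),1).
\]
The two schedules admitted in \cite{Z}, namely $\lambda_k^\delta\le\lambda_0k^{-(1-\alpha)}$ and $\lambda_k^\delta\le\lambda_0k^{-(\gamma+\theta\beta)/2}$, correspond to $\kappa=\frac12(1-\alpha-\beta)$ and $\kappa=\frac12\theta\beta$. The range $k\le(\|w\|/\delta)^{2/(\gamma+\epsilon)}$ considered there lies within that of \eqref{eqn:rate}. Our smallness conditions are met by choosing first $\eta_0$, then $\|w\|$, and then $\lambda_0$ small. This is the meaning of smallness in \cite[Section 4.3]{Z}, where $C_{\max}\lambda_0\le\|w\|$ is also imposed. The case $\delta=0$ gives the rates for exact data \cite[Theorem 4.3]{Z}. No constant in Theorem \ref{thm:rate} involves $\rho$.

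One may also take $\beta=2\nu(1-\alpha)$ for every $\alpha\in[0,1)$. For $0<\delta\le\|w\|$ and $k^*=\lfloor(\|w\|/\delta)^{2/\gamma}\rfloor$, we then obtain the order-optimal bound
\[
\E[\|e_{k^*}^\delta\|^2]\le2c^*\|w\|^{\frac2{1+2\nu}}\delta^{\frac{4\nu}{1+2\nu}}.
\]

\section{Convergence of the data-driven SGD}\label{sec:conv}

In this section the hypotheses of Theorem \ref{thm:conv} are in force and $\delta\le1$. The constant $c$ depends only on $n$, $\rho$ and the constants in Assumption \ref{ass:op}(i)--(iii). The following estimate is deterministic, so the point $z$ may depend on the entire path.

\begin{prop}\label{prop:step}
Let $\mu=\frac12(1-\eta_F)$. For $z\in\Ball$, put $a=\|F_{i_k}(x_k^\delta)-y_{i_k}^\delta\|$ and $b=\|F_{i_k}(z)-y_{i_k}^\delta\|$. Then
\begin{equation}\label{eqn:step}
\Big|\,\|x_{k+1}^\delta-z\|^2-\|x_k^\delta-z\|^2+2\eta_ka^2\Big|\le(2-\mu)\eta_ka^2+c\eta_k(b^2+\lambda_k^\delta).
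\end{equation}
\end{prop}
\begin{proof}
Write $x=x_k^\delta$, $i=i_k$ and $\tilde x=x-\eta_kF_i'(x)^*(F_i(x)-y_i^\delta)$. By Assumption \ref{ass:op}(ii), the vector $F_i'(x)(x-z)$ differs from $F_i(x)-y_i^\delta$ by at most $\eta_F(a+b)+b$. Expanding the square therefore gives
\begin{equation}\label{eqn:F-step}
\Big|\,\|\tilde x-z\|^2-\|x-z\|^2+2\eta_ka^2\Big|\le\eta_k\big((2\eta_F+L_F^2\eta_k)a^2+2(1+\eta_F)ab\big).
\end{equation}
Here $2\eta_F+L_F^2\eta_k\le2-2\mu$ and $2(1+\eta_F)ab\le\mu a^2+4b^2/\mu$. The learned term satisfies
\begin{equation}\label{eqn:G-step}
\|x_{k+1}^\delta-\tilde x\|\le\eta_k\lambda_k^\delta L_G\big(L_G\|e_k^\delta\|+\sqrt n\,(C_{\max}+\delta)\big).
\end{equation}
Moreover, $\|x_{k+1}^\delta-z\|\le2\rho$ and $\|\tilde x-z\|\le2\rho+\eta_kL_F(L_F\rho+\sqrt n)\le c$. Hence $\|x_{k+1}^\delta-z\|^2$ and $\|\tilde x-z\|^2$ differ by at most $c\eta_k\lambda_k^\delta$.
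\end{proof}

\subsection{Convergence for exact data}

\begin{theorem}[Convergence for exact data]\label{thm:exact}
Almost surely, $x_k$ converges to a solution $x^*\in\Ball$ of \eqref{eqn:sys}. Under the null space condition of Theorem \ref{thm:conv}, $x^*=x^\dag$.
\end{theorem}
\begin{proof}
Let $r_k=\|F(x_k)-y^\dag\|$. With $z=x^\dag$ we have $b=0$, and \eqref{eqn:step} yields
\[
\mu\eta_ka^2\le\|x_k-x^\dag\|^2-\|x_{k+1}-x^\dag\|^2+c\eta_k\lambda_k^0 .
\]
Since $\E[a^2|\mathcal F_k]=r_k^2$, summation gives $\E[\sum_k\eta_kr_k^2]<\infty$. Thus $\sum_k\eta_kr_k^2<\infty$ on almost every path. Fix such a path.

Given $m<m'$, let $\ell$ minimize $r_k$ over $m\le k\le m'$, and take $z=x_\ell$. For $m\le k<m'$, both $a^2$ and $b^2$ are at most $nr_k^2$. By \eqref{eqn:step}, the sequence $k\mapsto\|x_k-x_\ell\|^2$ changes by at most $c\eta_k(r_k^2+\lambda_k^0)$ at step $k$. It vanishes at $k=\ell$, and so
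\[
\|x_m-x_\ell\|^2+\|x_{m'}-x_\ell\|^2\le c\sum_{k\ge m}\eta_k(r_k^2+\lambda_k^0)\longrightarrow0\qquad(m\to\infty).
\]
Hence $(x_k)$ is a Cauchy sequence. Its limit $x^*\in\Ball$ is a solution, because $\sum_k\eta_k=\infty$ forces $\liminf_k r_k=0$.

By Assumption \ref{ass:op}(ii) at $x=x^\dag$, the solutions in $\Ball$ are exactly the points of $(x^\dag+\mathcal N(K))\cap\Ball$. The minimality of $x^\dag$ thus gives $x_1-x^\dag\perp\mathcal N(K)$. Under the null space condition, every increment in \eqref{eqn:sgd} is orthogonal to $\mathcal N(K)$ too. Then $x^*-x^\dag\in\mathcal N(K)\cap\mathcal N(K)^\perp=\{0\}$.
\end{proof}

\subsection{Convergence for noisy data}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Fix a path on which $x_k$ converges to a solution $x^*$, and take $z=x^*$ in \eqref{eqn:step}. Then $b^2\le n\delta^2$, so for $m<k(\delta)$,
\[
\|x_{k(\delta)}^\delta-x^*\|^2\le\|x_m^\delta-x^*\|^2+c\sum_{m\le k<k(\delta)}\eta_k(\delta^2+\lambda_k^\delta).
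\]
The update \eqref{eqn:sgd} is continuous in $(x_k^\delta,y^\delta,\lambda_k^\delta)$, so $x_m^\delta\to x_m$ as $\delta\to0$ for each fixed $m$. Letting first $\delta\to0$ and then $m\to\infty$, we obtain $x_{k(\delta)}^\delta\to x^*$ from the stopping rule and \eqref{eqn:unif}. Since $\|x_{k(\delta)}^\delta-x^*\|\le2\rho$, dominated convergence gives the mean square limit. The last assertion is part of Theorem \ref{thm:exact}.
\end{proof}

\section{Convergence rates}\label{sec:rate}

We now work under the hypotheses of Theorem \ref{thm:rate}, and drop the superscript $\delta$ from $x_k^\delta$, $e_k^\delta$ and $\lambda_k^\delta$. The constant $c$ depends only on the parameters listed for $\sigma_0$. We may assume that $\sigma\le1$ and, after decreasing $\kappa$, that $\kappa\le\theta\beta/2$. With $q=\frac12+\nu\in(\frac12,1)$, we then have
\begin{equation}\label{eqn:basic}
\eta_0\le1,\qquad\gamma/2\le q(1-\alpha),\qquad C_{\max}\lambda_0\le\|w\|\le\eta_0^qM\le\sigma M.
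\end{equation}
Define
\[
W_k=k^{\gamma/2}(B+k^{\alpha-1}I)^{1/2},\qquad\text{so that}\qquad\|W_ke\|^2=k^\gamma\|Ke\|^2+k^\beta\|e\|^2 .
\]
The claim \eqref{eqn:rate} is that $\|W_ke_k\|_2\le M$.

\subsection{Recursion on the error}

Let $P_i$ be the orthogonal projection of $Y^n$ onto its $i$th factor, and put $u_{H,j}=R_{H,x_j}^*(H(x_j)-y^\delta)$. By Assumption \ref{ass:op}(iv), $H_i'(x_j)^*(H_i(x_j)-y_i^\delta)=nK_H^*P_iu_{H,j}$. Since $K_G^*=K^*R^*$, the iteration becomes
\[
e_{j+1}=e_j-\eta_jK^*g_j,\qquad g_j=nP_{i_j}u_{F,j}+\lambda_jR^*nP_{i_j}u_{G,j}.
\]
We have $\E[g_j|\mathcal F_j]=u_{F,j}+\lambda_jR^*u_{G,j}$. Define the sampling noise $m_j$ and the remainder $v_j$ by
\[
m_j=g_j-\E[g_j|\mathcal F_j],\qquad v_j=(u_{F,j}-Ke_j+\xi)+\lambda_jR^*u_{G,j}.
\]
Then $g_j=Ke_j-\xi+v_j+m_j$, that is,
\begin{equation}\label{eqn:rec}
e_{j+1}=(I-\eta_jB)e_j+\eta_jK^*(\xi-v_j-m_j).
\end{equation}

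\begin{lemma}\label{lem:force}
If $\|W_je_j\|_2\le M$ and $\delta j^{\gamma/2}\le\|w\|$, then
\[
\|v_j\|_2\le c\sigma Mj^{-\gamma/2-\kappa}\qquad\text{and}\qquad\|m_j\|_2\le c\sqrt n\,Mj^{-\gamma/2}.
\]
\end{lemma}
\begin{proof}
The hypotheses give $\|Ke_j\|_2+\delta\le2Mj^{-\gamma/2}$ and $\|e_j\|_2^\theta\le M^\theta j^{-\theta\beta/2}\le\sigma j^{-\kappa}\le1$. With $\Delta_H=H(x^\dag)-y^\delta$, we have
\begin{align*}
H(x_j)-y^\delta&=K_He_j+\Delta_H+\int_0^1(R_{H,x^\dag+te_j}-I)K_He_j\,\mathrm dt,\\
u_{H,j}&=H(x_j)-y^\delta+(R_{H,x_j}^*-I)(H(x_j)-y^\delta).
\end{align*}
Applying Assumption \ref{ass:stoch} to the last term of each line, we obtain
\[
\|u_{H,j}-K_He_j-\Delta_H\|_2\le c\sigma j^{-\kappa}\big(\|K_He_j\|_2+\|\Delta_H\|\big).
\]
For $H=F$ we have $\Delta_F=-\xi$, and hence
\[
\|u_{F,j}-Ke_j+\xi\|_2\le c\sigma Mj^{-\gamma/2-\kappa},\qquad\|u_{F,j}\|_2\le cMj^{-\gamma/2}.
\]
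For $H=G$ we have $\|K_Ge_j\|_2\le c_RM$ and $\|\Delta_G\|\le C_{\max}+M$. By \eqref{eqn:basic} and $\lambda_0\le\sigma$,
\[
\lambda_j\|u_{G,j}\|_2\le c\lambda_0(M+C_{\max})j^{-\gamma/2-\kappa}\le c\sigma Mj^{-\gamma/2-\kappa}.
\]
This bounds $v_j$. Finally, $\|nP_{i_j}u\|_2=\sqrt n\,\|u\|_2$ for every $\mathcal F_j$-measurable $u$, so
\[
\|m_j\|_2\le\|g_j\|_2\le\sqrt n\,\big(\|u_{F,j}\|_2+c_R\lambda_j\|u_{G,j}\|_2\big)\le c\sqrt n\,Mj^{-\gamma/2}.\qedhere
\]
\end{proof}

\subsection{Propagation of the error}

Fix $k\ge1$. Put $\Pi_j=\prod_{j<i<k}(I-\eta_iB)$ for $0\le j<k$, and $T_j=\eta_jW_k\Pi_jK^*$ for $1\le j<k$. Iterating \eqref{eqn:rec} from $e_1=-B^\nu w$ gives
\begin{equation}\label{eqn:voc}
W_ke_k=-W_k\Pi_0B^\nu w+\sum_{j=1}^{k-1}T_j(\xi-v_j-m_j).
\end{equation}
The operators in this formula are deterministic. The key estimate is \eqref{eqn:kernel} below.

\begin{lemma}\label{lem:kernel}
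For $p\in[q,1]$ and $1\le j<k$,
\begin{equation}\label{eqn:kernel}
j^{-\gamma/2}\|T_j\|\le2\eta_0^{1-p}\Big(\frac1j+\frac1{k-j}\Big)^p .
\end{equation}
Moreover, $\|W_k\Pi_0B^\nu\|\le2\eta_0^{-q}$ and $\|\sum_{j=1}^{k-1}T_j\|\le ck^{\gamma/2}$.
\end{lemma}
\begin{proof}
Let $A=B+k^{\alpha-1}I$. The operators $A$ and $\Pi_j$ are functions of $B$, with $B\le A\le2I$ and $0\le\Pi_j\le(I-\eta_kB)^{k-j-1}\le I$. The binomial theorem gives $lt(1-t)^{l-1}\le1$ for $t\in[0,1]$ and integers $l\ge1$. Hence $\|B\Pi_j\|\le1/(\eta_k(k-j))$. Since also $k^{\alpha-1}\le1/(\eta_kk)$, we get
\begin{equation}\label{eqn:smooth}
\|A\Pi_j\|\le2\min\Big(1,\frac1{\eta_k(k-j)}\Big)\le\frac2{(\eta_k(k-j))^p},\qquad0\le j<k.
\end{equation}
For any polynomial $f$ we have $\|A^{1/2}f(B)K^*\|=\|A^{1/2}f(B)B^{1/2}\|\le\|Af(B)\|$. Therefore, using $j^{-\alpha}\le j^{-\alpha p}$ and then $\gamma/2+\alpha p\le p$,
\[
j^{-\gamma/2}\|T_j\|\le\Big(\frac kj\Big)^{\gamma/2}\frac{2\eta_j}{(\eta_k(k-j))^p}
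\le\Big(\frac kj\Big)^{\gamma/2+\alpha p}\frac{2\eta_0^{1-p}}{(k-j)^p}
\le2\eta_0^{1-p}\Big(\frac k{j(k-j)}\Big)^p,
\]
which is \eqref{eqn:kernel}. Next, $\Pi_0\le\Pi_0^q$, so \eqref{eqn:smooth} and \eqref{eqn:basic} give
\[
\|W_k\Pi_0B^\nu\|\le k^{\gamma/2}\|A\Pi_0\|^q\le2k^{\gamma/2}(\eta_0k^{1-\alpha})^{-q}\le2\eta_0^{-q}.
\]
Finally, let $S=\sum_{j=1}^{k-1}\eta_j\Pi_j$. Then $\|S\|\le k^{1-\alpha}/(1-\alpha)$, and $BS=I-\Pi_0$ because $\eta_jB\Pi_j=\Pi_j-\Pi_{j-1}$. Hence $\|\sum_jT_j\|\le k^{\gamma/2}\|AS\|\le ck^{\gamma/2}$.
\end{proof}

\subsection{Convergence rates}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Let $\delta k^{\gamma/2}\le\|w\|$, and suppose that $\|W_je_j\|_2\le M$ for all $1\le j<k$. This is vacuous for $k=1$. The vectors $T_jm_j$ are martingale differences, and so are orthogonal in mean square. Thus \eqref{eqn:voc} and Lemma \ref{lem:kernel} give
\[
\|W_ke_k\|_2\le2\eta_0^{-q}\|w\|+c\,\delta k^{\gamma/2}+\sum_{j=1}^{k-1}\|T_j\|\,\|v_j\|_2+\Big(\sum_{j=1}^{k-1}\|T_j\|^2\|m_j\|_2^2\Big)^{1/2}.
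\]
The first term equals $M/2$, and the second is at most $c\|w\|\le c\sigma M$. In the sums we use Lemma \ref{lem:force} together with \eqref{eqn:kernel}, taking $p=1$ in the first and $p=q$ in the second. With $l=\min(j,k-j)$ we have $\frac1j+\frac1{k-j}\le\frac2l$ and $j^{-\kappa}\le l^{-\kappa}$, and each value of $l$ occurs at most twice. Consequently,
\[
\|W_ke_k\|_2\le\frac M2+c\sigma M+c\sigma M\sum_{l\ge1}l^{-1-\kappa}+c\sqrt n\,\eta_0^{\frac12-\nu}M\Big(\sum_{l\ge1}l^{-1-2\nu}\Big)^{1/2}
\le\Big(\frac12+c\sigma\Big)M.
\]
The last constant $c$ does not depend on $k$. Taking $\sigma_0=\min(1,\frac1{2c})$ closes the induction.
\end{proof}

\section{Concluding remarks}\label{sec:conc}

The two main theorems of \cite{Z} rest on two elementary estimates, the pathwise inequality \eqref{eqn:step} and the kernel bound \eqref{eqn:kernel}. The final display also shows the role of each exponent. The condition $\kappa>0$ makes the nonlinear and learned terms summable, $\nu>0$ makes the sampling noise square summable, and $\nu<\frac12$ makes that noise small with the step size. We have kept the stochastic range invariance condition of \cite{JZZ,Z}. In view of \cite{QJ}, it is natural to ask whether it can be dropped in the presence of a learned term.

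\appendix
\section{Size of the ball}

Put $D=C_{\max}+\delta$, $\Lambda=L_G(L_G^2+n)^{1/2}$ and $d_j=(1+\eta_F)^2\eta_j/(2-2\eta_F-L_F^2\eta_j)$.

\begin{lemma}\label{lem:ball}
Suppose that Assumption \ref{ass:op}{\rm(i)--(iii)} holds and $L_F^2\eta_j<1-\eta_F$ for all $j$. Then $x_1^\delta,\dots,x_k^\delta\in\Ball$ on every path, provided that
\begin{equation}\label{eqn:radius}
\rho^2\ge\exp\Big(2\Lambda\sum_{j<k}\eta_j\lambda_j^\delta\Big)\Big(\|x_1-x^\dag\|^2+D^2+n\delta^2\sum_{j<k}d_j\Big)-D^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $s_j=\|e_j^\delta\|^2+D^2$ and suppose that $x_j^\delta\in\Ball$. This is all that \eqref{eqn:F-step} and \eqref{eqn:G-step} require at step $j$. Take $z=x^\dag$ in \eqref{eqn:F-step}, so that $b^2\le n\delta^2$, and maximize over $a$. This gives $\|\tilde x-x^\dag\|^2+D^2\le s_j+n\delta^2d_j$. By \eqref{eqn:G-step} and the Cauchy--Schwarz inequality, $\|x_{j+1}^\delta-\tilde x\|\le\Lambda\eta_j\lambda_j^\delta s_j^{1/2}$. The triangle inequality in $X\times\mathbb R$ now yields
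\[
s_{j+1}\le(1+\Lambda\eta_j\lambda_j^\delta)^2(s_j+n\delta^2d_j).
\]
By induction and \eqref{eqn:radius}, $s_j\le\rho^2+D^2$ for all $j\le k$.
\end{proof}

The radii in \cite[Corollaries 3.1 and 3.2]{Z} satisfy \eqref{eqn:radius}. They have the same form, with $2\Lambda$ replaced by factors of at least $3n\max(1,L_G^2)\ge2\Lambda$, and with the smaller denominator $2-2\eta_F-2L_F^2\eta_j$ in $d_j$. Moreover, $d_j\le4\eta_j/(1-\eta_F)$. Under the hypotheses of Theorem \ref{thm:conv}, the right-hand side of \eqref{eqn:radius} is therefore bounded both for $\delta=0$, $k\to\infty$ and for $k=k(\delta)$, $\delta\to0$. So one finite radius serves all small $\delta$.

\end{document}
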